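\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\hat\vartheta}
\newcommand{\vr}{\varrho}
\newcommand{\ve}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\op}{o_p(1)}

\title{A short proof of optimality for estimators\\
in misspecified semi-Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric model for a semi-Markov process may describe its jumps, its
inter-arrival times, or both. M\"uller, Schick and Wefelmeyer argued
heuristically that in each case the (partial) maximum likelihood estimator is
efficient if the model is correct, and nonparametrically efficient for the
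maximizer of the Kullback--Leibler information if it is not. We give one short
and complete proof for all cases. Instead of perturbing the transition
distribution and tracking the stationary law, we perturb the stationary law
itself along straight lines. A duality argument shows that these lines give all
directions. The Kullback--Leibler functional is then differentiated as for
independent data, and no perturbation theory for Markov chains is needed.

\medskip\noindent
\emph{AMS subject classification.} Primary 62M09; secondary 62F12, 62G20.
\end{abstract}

\section{Introduction}

Under a wrong parametric model, maximum likelihood aims at the parameter with
the largest Kullback--Leibler (\emph{KL}) information. The limit theory is due
to Daniels \cite{Da61}, Huber \cite{Hu67} and White \cite{Wh82} for independent
data, and to Ogata \cite{Og80} for Markov chains. Nonparametric efficiency is
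shown for Markov chains by Greenwood and Wefelmeyer \cite{GW97}. M\"uller,
Schick and Wefelmeyer \cite{MSW} extend it to semi-Markov processes, arguing
heuristically and leaving the regularity conditions open.

The obstacle in such proofs is that the likelihood is written in terms of the
transition distribution, while the target depends on the stationary law. The
usual approach perturbs the former and must then control the latter; see Penev
\cite{Pe91}. In \cite{MSW} this is done with an expansion of Kartashov
\cite{Ka96}, which Greenwood and Wefelmeyer \cite{GW95} obtain for uniformly
ergodic chains from a martingale approximation. In recent work on related
problems, Fan and Glynn \cite{FG} use drift conditions, Bouzebda and Trevezas
\cite{BT} use return cycles of countable chains, and Sueishi \cite{Su} builds
stationary alternatives by concatenating tilted blocks. Here we avoid the
obstacle by prescribing the stationary law and reading off the transition
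distribution.

The setting is that of \cite{MSW}. A semi-Markov process on a measurable space
$E$ is recorded during the time interval $[0,n]$. It enters the states
$X_0,X_1,\dots$ at times $0=T_0<T_1<\cdots$, with inter-arrival times
$U_j=T_j-T_{j-1}$. The chain $(X_j)$ is stationary, with marginal law $\pi$ and
transition distribution $Q(x,dy)$. Given $X_{j-1}=x$ and $X_j=y$, the law of
$U_j$ is $R(x,y,du)$. Put
\[
S=Q\otimes R,\qquad P=\pi\otimes S,\qquad \xi_j=(X_{j-1},X_j,U_j),\qquad
\PP=\frac1N\sum_{j=1}^N\delta_{\xi_j},
\]
where $N$ is the number of jumps up to time $n$. Thus $\xi_j$ has law $P$.

Let $q_\tau(x,y)$ and $r_\tau(x,y,u)$ be candidate densities for $Q$ and $R$,
with $\tau$ in an open set $\Theta\subset\R^d$. \emph{Model Q} postulates the
first family, \emph{Model R} the second, and \emph{Model S} both. Their
criterion functions are, in this order,
\[
\ell_\tau=\log q_\tau,\qquad \ell_\tau=\log r_\tau,\qquad
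\ell_\tau=\log q_\tau+\log r_\tau .
\]
In each model the \emph{KL functional} $K(P)$ is the maximizer of
$P[\ell_\tau]$, and $\hvt=K(\PP)$ is the \emph{(partial) maximum likelihood
estimator}. The result of \cite{MSW} identifies the influence function of
$\hvt$. It says that $\hvt$ is efficient for the parameter if the model holds,
and efficient for $K(P)$ if $Q$ and $R$ are unrestricted.

Section 2 derives the usual criterion for efficiency. Working with a
deterministic number of jumps makes local asymptotic normality in continuous
time, as in \cite{GW96}, unnecessary. Section 3 contains the main new step:
stationary laws of the form $(1+t\gamma)P$, with $\gamma$ bounded, generate the
whole tangent space. Describing a Markov chain by a joint law with equal
marginals is an idea of Bickel \cite{Bi93} and Bickel and Kwon \cite{BK01}; our
addition is the short proof that exact linear perturbations of this kind
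suffice. Section 4 states the theorem, with explicit conditions, and proves it
for the three models at once. Section 5 discusses the conditions.

\section{A criterion for efficient estimators}

As in \cite{MSW}, let $m=EU_1$ be finite, and let the chain be positive Harris
recurrent and geometrically ergodic in $L_2$. The latter means that
$\|Q^if\|_2\le C\rho^i\|f\|_2$ for some $\rho<1$ and all $f\in L_2(\pi)$ with
$\pi[f]=0$. It excludes periodicity, so $Q^s(x,\cdot)\to\pi$ in total variation
for every $x$ \cite[Theorem 13.3.3]{MT93}. Integrating over $x$
gives\footnote{If the $\sigma$-field is not countably generated, take functions
$f_s$ that nearly attain the suprema, and restrict the chain to a countably
generated $\sigma$-field for which $Q$ is a kernel and all $f_s$ are
measurable; see \cite{Or71}.}
\begin{equation}\label{beta}
\beta_s=\sup_{|f|\le1}\big|Ef(X_0,X_s)-(\pi\otimes\pi)[f]\big|\to0 .
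\end{equation}
In particular $(\xi_j)$ is ergodic. Hence $N/n\to1/m$ and $\PP[f]\to P[f]$
almost surely, for $f\in L_1(P)$.

All functions are viewed as functions of $(x,y,u)$, so that $Sf$ and $Rf$ are
the conditional expectations under $P$ given $x$ and given $(x,y)$. Let
\[
\cT=\{k\in L_2(P):Sk=0\},\qquad \langle f,k\rangle=m^{-1}P[fk].
\]
The decomposition $k=Rk+(k-Rk)$ splits $\cT$ into the orthogonal subspaces
$V=\{v\in\cT:Rv=v\}$ and $W=\{w\in\cT:Rw=0\}$. For $k\in\cT$ the $k(\xi_j)$ are
stationary ergodic martingale increments, so by \cite{Bi61}
\begin{equation}\label{clt}
s^{-1/2}\sum_{j=1}^s k(\xi_j)\Rightarrow\cN(0,P[k^2]).
\end{equation}
Choose $\ve_n\to0$ so slowly that $|N-n/m|<\ve_nn$ with probability tending to
one, and put
\[
b_n=\lceil n/m+\ve_nn\rceil,\qquad
\Delta_n(k)=n^{-1/2}\sum_{j=1}^{b_n}k(\xi_j).
\]
By Kolmogorov's maximal inequality for martingales and \eqref{clt},
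\begin{equation}\label{stop}
n^{-1/2}\sum_{j=1}^Nk(\xi_j)=\Delta_n(k)+\op
\Rightarrow\cN(0,\langle k,k\rangle),\qquad k\in\cT .
\end{equation}

A \emph{local sequence} with \emph{score} $k=v+w$ consists of initial laws
$\pi_n$ converging to $\pi$ in total variation, and of kernels $Q_n$ and $R_n$
that are Hellinger differentiable with derivatives $v\in V$ and $w\in W$. For
$Q_n$ this means that its absolutely continuous part has a jointly measurable
$Q$-density $\lambda_n$ with
\begin{equation}\label{hell}
2n^{1/2}(\lambda_n^{1/2}-1)\to v\ \text{ in }L_2(P),\qquad
n(1-P[\lambda_n])\to0 .
\end{equation}
For $R_n$ it means the same, with $R$ and $w$ in place of $Q$ and $v$.

A \emph{local model} is a class of local sequences that contains the constant
sequence and whose scores form a linear space $\cT_0\subset\cT$, the
\emph{tangent space}. Consider an $\R^d$-valued functional with true value $\f$
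and with values $\f_n$ along a local sequence. An estimator $\hat\f$ is
\emph{regular} if $n^{1/2}(\hat\f-\f_n)$ has one and the same limit law along
all sequences of the local model. It is \emph{efficient} if, in addition, this
law is a convolution factor of the limit law of every regular estimator.

\begin{lemma}\label{crit}
Let $a\in\cT_0^d$. Suppose that $n^{1/2}(\f_n-\f)\to\langle a,k\rangle$ along
each sequence of the local model, $k$ being its score; that is, $a$ is the
\emph{canonical gradient}. If
\[
n^{1/2}(\hat\f-\f)=n^{-1/2}\sum_{j=1}^Na(\xi_j)+\op,
\]
then $\hat\f$ is regular and efficient, with limit law
$\cN(0,\langle a,a^\top\rangle)$.
\end{lemma}

\begin{proof}
Let $M_n$ and $M_n'$ be the laws of $(\xi_1,\dots,\xi_{b_n})$ under the truth
and under a local sequence with score $k=v+w$. Le Cam's classical calculation
gives
\begin{equation}\label{lan}
\log\frac{dM_n'}{dM_n}=\Delta_n(k)-\tfrac12\langle k,k\rangle+\op ,
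\end{equation}
as follows. Put $z_n=\lambda_n^{1/2}-1$. Since $2z_n=\lambda_n-1-z_n^2$ and
$S\lambda_n\le1$, condition \eqref{hell} yields $nz_n^2\to v^2/4$ and
$2nSz_n\to-S(v^2)/4$ in $L_1(P)$, and $2n^{1/2}(z_n-Sz_n)\to v$ in $\cT$. By
the ergodic theorem and the orthogonality of martingale increments,
\[
2\sum_{j\le b_n}z_n(\xi_j)=\Delta_n(v)-\tfrac14\langle v,v\rangle+\op,\qquad
\sum_{j\le b_n}z_n^2(\xi_j)=\tfrac14\langle v,v\rangle+\op .
\]
Also $\max_{j\le b_n}|z_n(\xi_j)|=\op$, because $nz_n^2$ is uniformly
integrable. As $\log(1+z)^2=2z-z^2+o(z^2)$, the factors $\lambda_n(\xi_j)$
contribute $\Delta_n(v)-\frac12\langle v,v\rangle+\op$ to the log-likelihood
ratio. The factors from $R_n$ contribute the same with $w$ in place of $v$, and
the initial law contributes $\op$. Since $v\perp w$, this proves \eqref{lan}.

We quote three textbook consequences of \eqref{stop} and \eqref{lan}
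\cite[Section 3.10 and Theorem 3.11.2]{VW96}. First, $M_n'$ is contiguous to
$M_n$. Second,
$\Delta_n(a)\Rightarrow\cN(\langle a,k\rangle,\langle a,a^\top\rangle)$ under
$M_n'$. Third, as $a$ is the canonical gradient,
$\cN(0,\langle a,a^\top\rangle)$ is a convolution factor of the limit law of
every regular estimator based on $\xi_1,\dots,\xi_{b_n}$.

On the event $\{N<b_n\}=\{T_{b_n}>n\}$, the path on $[0,n]$ is a function of
$\xi_1,\dots,\xi_{b_n}$. This event has probability tending to one under $M_n$,
hence under $M_n'$. So every estimator may be taken to be a function of
$\xi_1,\dots,\xi_{b_n}$. By \eqref{stop}, the first two facts now give
regularity of $\hat\f$, and the third gives efficiency.
\end{proof}

\section{Perturbations of the stationary law}

For a function $h$ on $E$ write $Dh(x,y)=h(y)-h(x)$. A law $P'$ of $(x,y,u)$ is
stationary, that is, $x$ and $y$ have the same marginal, exactly when
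$P'[Dh]=0$ for all bounded $h$. This constraint is linear in $P'$. Let
\[
\Gamma=\{\gamma\text{ bounded}: P[\gamma]=0,\ P[\gamma\,Dh]=0
\text{ for all bounded }h\}.
\]
By truncation, $P[\gamma\,Dh]=0$ for all $\gamma\in\Gamma$ and $h\in L_1(\pi)$.
The sequences of stationary laws whose $P$-densities tend to $1$ uniformly are
those of the form
\begin{equation}\label{line}
P_n=(1+n^{-1/2}\gamma_n)P,\qquad \gamma_n\in\Gamma,\qquad
\sup|\gamma_n|=o(n^{1/2}).
\end{equation}
They factor explicitly as $P_n=\pi_n\otimes Q_n\otimes R_n$, where
\[
\pi_n=(1+n^{-1/2}S\gamma_n)\pi,\qquad
Q_n=\frac{1+n^{-1/2}R\gamma_n}{1+n^{-1/2}S\gamma_n}\,Q,\qquad
R_n=\frac{1+n^{-1/2}\gamma_n}{1+n^{-1/2}R\gamma_n}\,R .
\]
For these two kernels, $2n^{1/2}(\lambda_n^{1/2}-1)$ equals
$R\gamma_n-S\gamma_n$ and $\gamma_n-R\gamma_n$, respectively, up to factors
tending uniformly to $1$. So \eqref{line} is a local sequence with score $k$ if
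and only if
\begin{equation}\label{score}
\gamma_n-S\gamma_n\to k\quad\text{in }L_2(P).
\end{equation}
We call such local sequences \emph{uniform}.

\begin{lemma}\label{dense}
Every $k\in\cT$ is the score of a uniform local sequence.
\end{lemma}

\begin{proof}
It suffices to show that the linear space $\{\gamma-S\gamma:\gamma\in\Gamma\}$
is dense in $\cT$. The growth condition in \eqref{line} is then met by running
through an approximating sequence slowly enough.

Let $k\in\cT$ be orthogonal to this space. Since $Sk=0$, we have $P[k\gamma]=0$
for $\gamma\in\Gamma$ and for constant $\gamma$. Thus every bounded function
that annihilates all $Dh$ annihilates $k$. By the Hahn--Banach theorem there
are bounded $h_i$ with $Dh_i\to k$ in $L_1(P)$. Sums of $Dh_i$ along the chain
telescope, so for each $s$
\[
Y_s=\sum_{j=1}^sk(\xi_j)=\lim_{i\to\infty}\big(h_i(X_s)-h_i(X_0)\big)
\quad\text{in }L_1 .
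\]
Apply \eqref{beta} to $f=\cos(tDh_i)$ at two times $r$ and $s$, and let
$i\to\infty$. This gives
\[
|E\cos(tY_r)-E\cos(tY_s)|\le\beta_r+\beta_s,\qquad t\in\R .
\]
Take $t=s^{-1/2}$ and let $s\to\infty$. By \eqref{clt} we get
$1-\exp(-P[k^2]/2)\le\beta_r$. Letting $r\to\infty$ shows that $k=0$.
\end{proof}

The duality step is borrowed from the study of extreme doubly stochastic
measures; see Lindenstrauss \cite{Li65}.

\section{Models Q, R and S}

Fix one of the three models. Dots denote derivatives with respect to $\tau$.
The first two conditions below spell out the smoothness and consistency
presupposed by the Taylor expansions in \cite{MSW}. Remark 1 derives the second
from standard hypotheses.

\begin{itemize}
\item[(A)] $P[\ell_\tau]$ has a unique maximizer $\vt=K(P)$. On a ball around
$\vt$, the function $\ell_\tau$ is twice continuously differentiable in $\tau$,
and $|\ddot\ell_\tau|$ is bounded by a fixed $P$-integrable function. Moreover
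$\ell_\vt\in L_1(P)$, $\psi=\dot\ell_\vt\in L_2(P)^d$, and $H=-P[\ddot\ell_\vt]$
is invertible.
\item[(B)] $\hvt\to\vt$ in probability, and $K(P_n)\to\vt$ along uniform local
sequences.
\end{itemize}
Let $\chi$ and $\vr$ be the gradients of $\log q_\tau$ and $\log r_\tau$ at
$\vt$, so that $\psi$ is $\chi$, $\vr$ or $\chi+\vr$. If the model is correct,
then $\vt$ is the true parameter, by Jensen's inequality. In that case only, we
also need the following condition. Its first part is assumed in \cite{MSW}, and
its second part is implicit in the likelihood expansion there.
\begin{itemize}
\item[(C)] Let $\vt_n=\vt+n^{-1/2}c$ with $c\in\R^d$. Whichever of $Q_{\vt_n}$
and $R_{\vt_n}$ the model specifies are Hellinger differentiable, with
derivatives $c^\top\chi\in V$ and $c^\top\vr\in W$. The corresponding initial
laws tend to $\pi$ in total variation.
\end{itemize}
The local model under correct specification consists of the local sequences in
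which the parameter moves as in (C) and the unspecified kernel, if any, is
arbitrary. The nonparametric local model consists of all uniform local
sequences. By Lemma \ref{dense} its tangent space is the whole of $V\oplus W$,
as in \cite{MSW}; see also Remark 2.

\begin{theorem}
Assume \textup{(A)} and \textup{(B)}, and put
\[
h=\sum_{i=0}^\infty Q^iS\psi,\qquad g=\psi+Dh,\qquad a=mH^{-1}g .
\]
\begin{itemize}
\item[\textup{(a)}] The function $a$ lies in $\cT^d$, and
\[
n^{1/2}(\hvt-\vt)=n^{-1/2}\sum_{j=1}^Na(\xi_j)+\op
\Rightarrow\cN\big(0,\,mH^{-1}P[gg^\top]H^{-1}\big).
\]
\item[\textup{(b)}] If the model is correct and \textup{(C)} holds, then
$g=\psi$ and $H=P[\psi\psi^\top]$. The parameter has canonical gradient $a$,
and $\hvt$ is regular and efficient for it, with asymptotic covariance matrix
$mH^{-1}$.
\item[\textup{(c)}] In the nonparametric model, $K$ has canonical gradient $a$,
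and $\hvt$ is regular and efficient for $K(P)$.
\end{itemize}
\end{theorem}

\begin{proof}
One Taylor expansion serves for both the estimator and the functional. Let $P'$
stand for $\PP$ or for a uniform local sequence $P_n$; for $\PP$, limits are
meant in probability. In both cases $K(P')\to\vt$, and $P'[f]\to P[f]$ for all
$f\in L_1(P)$. By (A) we may differentiate under the integral sign near $\vt$.
Hence $P[\psi]=0$, and once $K(P')$ is close to $\vt$,
\[
0=P'[\dot\ell_{K(P')}]=P'[\psi]-H'(K(P')-\vt),
\]
where $H'$ is the average of $-P'[\ddot\ell_\tau]$ over the segment from $\vt$
to $K(P')$. Put
$\omega_\delta=\sup_{|\tau-\vt|\le\delta}|\ddot\ell_\tau-\ddot\ell_\vt|$. When
$|K(P')-\vt|\le\delta$,
\[
|H'-H|\le|(P'-P)[\ddot\ell_\vt]|+P'[\omega_\delta]\to P[\omega_\delta],
\]
and $P[\omega_\delta]\to0$ as $\delta\to0$ by dominated convergence. So
$H'\to H$, and
\begin{equation}\label{lin}
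K(P')-\vt=(H^{-1}+o(1))\,P'[\psi].
\end{equation}

(a) Since $\pi[S\psi]=P[\psi]=0$, the series $h$ converges in $L_2(\pi)$ and
satisfies $h-Qh=S\psi$. Hence $Sg=S\psi+Qh-h=0$. This is the decomposition of
Gordin and Lif\v sic \cite{GL78}. By telescoping,
\[
N\,\PP[\psi]=\sum_{j=1}^Ng(\xi_j)+h(X_0)-h(X_N).
\]
As $h$ is square integrable, $h(X_j)=o(j^{1/2})$ almost surely by the
Borel--Cantelli lemma. Now (a) follows from \eqref{lin}, \eqref{stop} and
$n/N\to m$.

(b) By (C) we have $S\psi=0$, so $h=0$ and $g=\psi$. The scores are
$k=c^\top\psi+k'$, where $k'$ ranges over $W$ in Model Q, over $V$ in Model R,
and is zero in Model S. All these $k'$ occur, by Lemma \ref{dense}, and in each
model $P[\psi k']=0$. If only the parameter moves, then Taylor's formula, with
the remainder bounded by means of $\omega_\delta$, gives
\[
\log\frac{dM_n'}{dM_n}=\sum_{j\le b_n}(\ell_{\vt_n}-\ell_\vt)(\xi_j)+\op
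=\Delta_n(c^\top\psi)-\frac{c^\top Hc}{2m}+\op .
\]
Comparison with \eqref{lan} shows that $H=P[\psi\psi^\top]$. Therefore
$\langle a,k\rangle=c=n^{1/2}(\vt_n-\vt)$. The components of $a$ are scores, so
Lemma \ref{crit} applies.

(c) Take a uniform local sequence \eqref{line} with score $k$. Using in turn
$P[\psi]=0$, $P[\gamma_nDh]=0$, $Sg=0$ and \eqref{score}, we find
\[
n^{1/2}P_n[\psi]=P[\gamma_n\psi]=P[\gamma_ng]
=P[(\gamma_n-S\gamma_n)g]\to P[kg].
\]
By \eqref{lin},
\begin{equation}\label{grad}
n^{1/2}(K(P_n)-K(P))\to H^{-1}P[kg]=\langle a,k\rangle .
\end{equation}
The components of $a$ are scores by Lemma \ref{dense}, so Lemma \ref{crit}
applies.
\end{proof}

To recover the formulas of \cite{MSW}, split $g$ into its parts $Rg=R\psi+Dh$
in $V^d$ and $\psi-R\psi$ in $W^d$. In their notation the first part is
$AR\psi$, where $Af=f+D\sum_{i\ge1}Q^if$ for centered $f(x,y)$. In Models Q, R
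and S the influence function is therefore $mH^{-1}$ times
\[
(A\chi,\,0),\qquad (AR\vr,\,\vr-R\vr),\qquad (A(\chi+R\vr),\,\vr-R\vr),
\]
respectively. Under correct specification these pairs reduce to $(\chi,0)$,
$(0,\vr)$ and $(\chi,\vr)$, and $H$ equals $I_\vt=P[\chi\chi^\top]$,
$J_\vt=P[\vr\vr^\top]$ and $I_\vt+J_\vt$.

\section{Remarks}

The following comments on the hypotheses are not used in the proof above.

\medskip
\textbf{1.} Given (A), condition (B) holds in the two classical situations. Let
$P'$ be as in the proof of the theorem.

First let $\Theta$ be convex and $\ell_\tau$ concave in $\tau$. The least
eigenvalue $\kappa$ of $H$ is positive, since $\vt$ is a maximizer and $H$ is
invertible. By Taylor's formula,
\[
\sup_{|\tau-\vt|=\delta}P'[\ell_\tau-\ell_\vt]
\le-\tfrac12\delta^2(\kappa-P[\omega_\delta])+o(1).
\]
For small $\delta$ the limit of the right side is negative. By concavity,
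maximizers then exist and lie within $\delta$ of $\vt$. This covers both
examples in \cite{MSW}: least squares for autoregression, when
$0<EX_0^4<\infty$, and the exponential model $\ell_\tau=\log\tau-\tau u$, when
$EU_1^2<\infty$.

Second, following Wald \cite{Wa49}, let $\Theta$ be an open subset of a compact
metric space to which $\ell_\tau$ extends continuously, with values in
$[-\infty,\infty)$ and an integrable upper bound. Suppose $\vt$ remains the only
maximizer. By monotone convergence and compactness, the complement of a small
open ball around $\vt$ is covered by finitely many open sets $B$ with
$P[\sup_B\ell_\tau]<P[\ell_\vt]$. These finitely many inequalities eventually
hold for $P'$ too, so maximizers exist and lie in the ball.

\medskip
\textbf{2.} In \cite{MSW} a sequence is chosen for each score, without saying
which. In the nonparametric model some restriction is unavoidable. In the
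exponential model $K(P)=1/m$. The kernels
$R_n=(1-n^{-2})R+n^{-2}\delta_{n^2}$ have Hellinger derivative zero, yet
$K(P_n)\to1/(m+1)$. No estimator is regular once this sequence is admitted.

Our choice loses nothing. The convolution bound persists in every larger local
model. By Lemma \ref{crit}, $\hvt$ stays regular and efficient if one adds any
local sequences satisfying \eqref{grad}, and this is the relation that
\cite{MSW} derive for theirs.

\medskip
\textbf{3.} Uniform local sequences preserve geometric ergodicity. Indeed,
$Q_n\to Q$ in operator norm on $L_2(\pi)$, and $d\pi_n/d\pi\to1$ uniformly. So
if $Q^r-\pi$ has norm less than $1/2$ on $L_2(\pi)$, then $Q_n^r-\pi_n$ has norm
less than $1$ on $L_2(\pi_n)$ for large $n$. Also, $Q_n(x,\cdot)$ is equivalent
to $Q(x,\cdot)$ for all $x$. Hence $Q_n$ is irreducible, and $\pi_n$ is its only
invariant law.

\medskip
\textbf{4.} Geometric ergodicity was used only to exclude periodicity and to
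construct $h$. The theorem therefore holds, with the same proof, for every
aperiodic positive Harris chain for which $h-Qh=S\psi$ has a solution in
$L_2(\pi)^d$; in part (b) one takes $h=0$. No stability of the chain under
perturbations of $Q$ is required.

\medskip
\textbf{5.} The case $U_j=1$ of Model Q is the Markov chain problem of
\cite{GW97}. If the first $n$ jumps are observed, rather than the time interval
$[0,n]$, the proof applies with $N=b_n=n$ and with $1$ in place of $m$.

\end{document}
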